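# On the Facets of Two-Row Mixed Integer Programs That Lift Triangle and Quadrilateral Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixed integer programs with two equality constraints, two free integer variables, and any number of nonnegative continuous and integer variables. We ask for the facets whose continuous part is a given nondegenerate facet coming from a Type 3 triangle or a quadrilateral. These are the cases in which lifting is not unique. The answer depends on a ratio $\rho>1$ of two distances in the polygon. For $\rho\le 2$ we characterize all these facets, both for the infinite relaxation and for the rational finite programs that contain the corner rays. For every rational polygon with $\rho>2$, it is undecidable whether a rational piecewise linear lifting defines a facet of the infinite relaxation. For every quadrilateral, validity of a lifting only needs to be checked on solutions whose nonnegative integer variables sum to at most $\lceil\rho\rceil$, and this bound is best possible.

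## 1 Introduction

Two rows of a simplex tableau with integer basic variables give the program

$$x=f+\sum_{j=1}^k r^js_j+\sum_{j=1}^m p^jy_j,\qquad x\in\mathbb Z^2,\quad s\in\mathbb R^k_+,\quad y\in\mathbb Z^m_+, \tag{1}$$

where $f\in\mathbb Q^2\setminus\mathbb Z^2$ and the columns are rational. Let $M_f(r;p)$ be the convex hull of the feasible vectors $(s,y)$. The infinite relaxation $M_f$ of Gomory and Johnson [15, 16] has one continuous and one integer variable for every vector of $\mathbb R^2$, finitely many of which are nonzero. We write $R_f(r)$ and $R_f$ for the corresponding sets without the variables $y$.

Andersen, Louveaux, Weismantel and Wolsey [1] proved that the nontrivial facets of $R_f(r)$ come from splits, triangles and quadrilaterals. Cornuéjols and Margot [11] determined which of these define facets. To apply such an inequality to a tableau, one must also choose coefficients for $y$, and the strongest choices are those that define facets. For splits and for triangles of Types 1 and 2 there is a single best choice (see Dey and Wolsey [13]).

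The remaining polygons are the Type 3 triangles and the quadrilaterals, which have exactly one integral point on each edge. For these, Dey and Wolsey [13] give sufficient conditions for particular liftings to define facets. Basu, Dey and Paat [6] find triangles for which one lifted coefficient determines all the others. Uniqueness of liftings is studied in [2, 3]. Our goal is to describe *all* the facet-defining liftings of these polygons, and to locate the point at which such a description stops being possible.

### 1.1 Minimal liftings

Throughout, $B$ is a maximal lattice-free triangle or quadrilateral with exactly one integral point on each edge, $f$ is in the interior of $B$, and $\psi$ is the gauge of $B-f$. The vectors from $f$ to the vertices of $B$ are the *corner rays*.

A pair of real functions $(\psi',\pi)$ on $\mathbb R^2$ is *valid* if $\sum\psi'(r)s_r+\sum\pi(p)y_p\ge1$ holds on $M_f$. We call $\pi$ a *lifting* if $(\psi,\pi)$ is valid, and a *minimal* lifting if no other lifting lies below it. Put $b=-f$ and

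$$u(x)=\min_{z\in\mathbb Z^2}\psi(x+z).$$

This function is subadditive and $u(b)=1$. For any function $F$, put $F^*(x)=1-F(b-x)$. Let $\mathcal L$ be the set of functions $\pi$ such that

$$\pi(0)=0,\qquad \pi=\pi^*,\qquad \pi(x')-\pi(x)\le u(x'-x)\quad\text{for all }x,x'. \tag{2}$$

Every $\pi\in\mathcal L$ is $\mathbb Z^2$-periodic and satisfies $u^*\le\pi\le u$. The conditions (2) are known to be necessary for a minimal lifting. Whether they are sufficient depends on the following *ratio* $\rho=\rho(B)$, which does not involve $f$.

* Let $B$ be a triangle. For an edge, let $d\le d'$ be the distances from its line to the two integral points of $B$ not on it. Then $\rho$ is the largest of the three quotients $d'/d$.
* Let $B$ be a quadrilateral. Its integral points form a parallelogram, and each vertex of $B$ lies beyond one side of it. Through the vertex, draw the line parallel to the two adjacent sides of the parallelogram. It meets the lines of the two edges of $B$ not containing the vertex at distances $d\le d'$. Then $\rho$ is the largest of the four quotients $d'/d$.

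For example, for $t\ge1$ the square

$$x_1+tx_2\ge0,\quad t(1-x_1)+x_2\ge0,\quad (1-x_1)+t(1-x_2)\ge0,\quad tx_1+(1-x_2)\ge0$$

has $\rho=t$. We will see in Section 2 that triangles have $\rho>1$, and that a quadrilateral has $\rho>1$ exactly when it satisfies the ratio condition of [11]. The results that we need from [11] therefore read as follows.

**Theorem 1.1.** *(Cornuéjols and Margot [11]) The function $\psi$ defines a facet of $R_f$ if and only if $\rho>1$. In that case it also defines a facet of $R_f(r)$ whenever the columns $r^j$ include the corner rays.*

Our first result shows that the same ratio has a second threshold.

**Theorem 1.2.** *The set of minimal liftings of $\psi$ equals $\mathcal L$ if and only if $\rho\le2$.*

### 1.2 Facets

A valid pair *defines a facet* of $M_f$ if it is not the midpoint of two distinct valid pairs. For $\pi\in\mathcal L$, put

$$\omega(x,x')=u(x'-x)-\pi(x')+\pi(x)\ \ge 0.$$

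The *slack* of a chain $x_0,\dots,x_n$ is $\sum_i\min\{\omega(x_i,x_{i+1}),\omega(x_{i+1},x_i)\}$. Piecewise linear liftings are understood to be continuous and periodic, with finitely many pieces per period.

**Theorem 1.3.** *Suppose $\rho>1$.*

*i) If $\rho\le2$, then $(\psi,\pi)$ defines a facet of $M_f$ if and only if $\pi\in\mathcal L$ and every point $x$ is joined to $b-x$ by chains of arbitrarily small slack. For piecewise linear $\pi$, this amounts to a condition on the gradients and a ratio condition on closed polygons with sides parallel to the corner rays (Theorem 4.2).*

*ii) Fix any rational $B$ with $\rho>2$ and any rational $f$ in its interior. Given a rational piecewise linear minimal lifting $\pi$, it is undecidable whether $(\psi,\pi)$ defines a facet of $M_f$. The problem is $\Pi^0_2$-complete.*

For rational piecewise linear data, failure of the condition in i) has a finite certificate. In case ii), neither the facets nor the non-facets are recursively enumerable. So no criterion of that kind extends to any rational polygon with $\rho>2$.

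We turn to the finite program. Suppose the columns $r^j$ include the corner rays. For fixed $y$, the least value of $\sum\psi(r^j)s_j$ in (1) is then $u(b-\sum p^jy_j)$. Hence

$$\sum\psi(r^j)s_j+\sum\pi_jy_j\ge1 \tag{3}$$

is valid if and only if

$$\sum\pi_jy_j\ \ge\ u^*\Big(\sum p^jy_j\Big) \tag{4}$$

for all $y\in\mathbb Z^m_+$. Let $P$ be the set of these vectors $\pi\in\mathbb R^m$. Let $P_N$ be the set defined by the inequalities (4) with $|y|:=\sum y_j\le N$.

**Theorem 1.4.**

*i) $P=P_2$ for every choice of columns $p^j$ if and only if $\rho\le2$.*

*ii) Let $B$ be a quadrilateral and $N\ge 1$ an integer. Then $P=P_N$ for every choice of columns $p^j$ if and only if $N\ge\rho$.*

*iii) Let $B$ be rational with $1<\rho\le2$, and let the columns $r^j$ include the corner rays. Then (3) is valid for $M_f(r;p)$ if and only if*

$$\pi_i\ge u^*(p^i),\qquad \pi_i+\pi_j\ge u^*(p^i+p^j)\qquad(1\le i\le j\le m). \tag{5}$$

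*Join $i$ and $j$ when their inequality in (5) is tight. A valid inequality (3) defines a facet if and only if every component of this graph contains a loop, an odd cycle, or a node with $\pi_i=u^*(p^i)$.*

Thus, for $\rho\le 2$, the best simultaneous lifting of all the integer variables is found by solving a transportation problem.

Algorithms for recognizing piecewise linear facets of the pure integer infinite relaxation are known for one row, and for a special class of two-row functions (see Basu, Hildebrand and Köppe [7]). We do not know whether the criterion of Theorem 4.2 is decidable. Nor do we determine the least $N$ with $P=P_N$ for triangles with $\rho>2$. Facets whose continuous part is not a facet of $R_f$ are outside the scope of this paper.

Section 2 computes the region between $u^*$ and $u$. Section 3 contains the proof of Theorem 1.4, and Section 4 those of Theorems 1.2 and 1.3.

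## 2 Preliminaries

The first lemma restates known facts.

**Lemma 2.1.** *The minimal liftings are the functions $\pi\in\mathcal L$ that satisfy*

$$\pi(x_1)+\pi(x_2)+\pi(x_3)\ge1\qquad\text{whenever }x_1+x_2+x_3\in b+\mathbb Z^2. \tag{6}$$

*If $\rho>1$, then $(\psi,\pi)$ defines a facet of $M_f$ if and only if $\pi$ is an extreme point of the set of minimal liftings.*

*Proof.* On $\mathcal L$, condition (6) is subadditivity. Johnson's theorem [16] states that, in a pointwise minimal valid pair $(\psi,\pi)$, the function $\pi$ is subadditive, vanishes on $\mathbb Z^2$, and satisfies $\pi=\pi^*\le\psi$. (See [5] for functions of arbitrary sign.) Since $\psi$ is minimal for $R_f$ [4], this applies to every minimal lifting and gives (2) and (6).

Conversely, a subadditive $\pi\in\mathcal L$ satisfies $\sum\pi(p)y_p\ge\pi(\sum py_p)\ge u^*(\sum py_p)$, so it is a lifting. It is minimal because every lifting $\pi'$ has $\pi'(x)+\pi'(b-x)\ge1$.

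A facet is a minimal pair. If a minimal pair $(\psi,\pi)$ is the midpoint of valid pairs $(\psi_i,\pi_i)$, then these are minimal, and so are the $\psi_i$. The $\psi_i$ are therefore continuous [4]. By Theorem 1.1, which is proved in [11] for rational directions, they equal $\psi$. □

As in [10], we add a coordinate for the lifted coefficient. The *level* of a point $v=(x,\alpha)\in\mathbb R^3$ is $\alpha$. Let $C$ be the epigraph of $\psi$, and put $\Lambda=\mathbb Z^2\times\{0\}$ and $g=(b,1)$. Define

$$D^+=\Lambda+C=\{\alpha\ge u(x)\},\qquad D^-=g-D^+=\{\alpha\le u^*(x)\},\qquad D=\mathbb R^3\setminus(D^+\cup D^-).$$

The set $D$ is open and $D=g-D=D+\Lambda$. Since $D^+$ is closed under adding $C$, and $D^-$ under subtracting $C$,

$$v\notin D^-,\quad v'\notin D^+,\quad v'-v\in C\quad\Longrightarrow\quad[v,v']\subseteq D. \tag{7}$$

In the coordinates $(\xi,\alpha)$ with $\xi=x+\alpha f$, the cone $C$ is generated by $B\times\{1\}$, and $g=(0,0,1)$. Thus $D$ does not depend on $f$, and we may apply affine unimodular maps to $B$. We write $\Gamma_t=tg+\Lambda$ for the integral points of level $t$.

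Let $B$ be a triangle. Choose linear coordinates $w$ in which $C=\mathbb R^3_+$ and the level is $w_1+w_2+w_3$. The integral points of $B\times\{1\}$ form a lattice basis $z^1,z^2,z^3$, numbered so that $z^i_i=0$. For distinct $i,j,k$, the point $z^j+z^k-z^i$ is not in $C$. Hence each $z^i$ is strictly the largest of the three in some coordinate. After renumbering,

$$z^1=(0,\nu_2,\mu_3),\quad z^2=(\mu_1,0,\nu_3),\quad z^3=(\nu_1,\mu_2,0),\qquad 0<\mu_i<\nu_i .$$

So $\rho=\max_i\nu_i/\mu_i>1$.

**Lemma 2.2.** *If $B$ is a triangle, then $D+z^1$ is the disjoint union of the $\Lambda$-translates of the open box $Q=\prod_i(\mu_i,\nu_i)$.*

*Proof.* The set $D+z^1$ is the complement of $(\Gamma_1+C)\cup(\Gamma_2-C)$. Let $w=\sum c_iz^i$ belong to it. Then $\sum\lfloor c_i\rfloor\le0$ and $\sum\lceil c_i\rceil\ge3$. So no $c_i$ is an integer, and after a translation in $\Lambda$ we have $0<c_i<1$. In particular $0<w_i<\mu_i+\nu_i$. The conditions $w\not\ge z^i$ and $w\not\le z^j+z^k$ now say, with indices modulo 3,

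$$w_i\ge\nu_i\ \Rightarrow\ w_{i+1}<\mu_{i+1},\qquad w_i\le\mu_i\ \Rightarrow\ w_{i+1}>\nu_{i+1}.$$

Either hypothesis leads to a contradiction in three steps. Hence $w\in Q$.

Conversely, suppose that $z=\sum k_iz^i\in\Gamma_1$ satisfies $z\le w$ for some $w\in Q$. Then

$$0<\nu_1-z_1=k_1\nu_1+k_2(\nu_1-\mu_1),$$

and cyclically. So no two of the $k_i$ are nonpositive. As $\sum k_i=1$, we may assume $k_2,k_3\ge1$. Then $k_1\le-k_2$, contradicting the displayed inequality. Thus $Q$ misses $\Gamma_1+C$. It misses $\Gamma_2-C$ by the symmetry $w\mapsto z^1+z^2+z^3-w$.

Finally, $Q$ is connected and no $c_i$ is integral on it, so its translates are disjoint. □

**Lemma 2.3.** *Let $B$ be a quadrilateral. If $\rho=1$, the ratio condition of [11] fails and $D=\emptyset$. If $\rho>1$, that condition holds, and $D$ is the disjoint union of the $\Lambda$-translates of two open tetrahedra $\Delta$ and $g-\Delta$. These define two* types *of points, and:*

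*i) a sum of points of one type, if it lies in $D$, has that type;*

*ii) there is a $\Lambda$-periodic function $\kappa:D\to(0,1)$ with $\kappa(g-v)=1-\kappa(v)$, and*
$$\kappa(v+v')\ge\kappa(v)+\kappa(v')+\frac1{\rho-1}$$
*whenever $v,v'$ have the same type and $v+v'\in D$;*

*iii) for every positive integer $n<\rho$ there is a rational $v$ with $v,2v,\dots,nv\in D$.*

*Proof.* We may assume that the integral points of $B$ are the vertices of the unit square. Then, for some $\sigma_i>0$, the set $B$ is given by

$$x_2+\sigma_1x_1\ge0,\quad x_2+\sigma_2(1-x_1)\ge0,\quad 1-x_2+\sigma_3(1-x_1)\ge0,\quad 1-x_2+\sigma_4x_1\ge0.$$

Solving for the vertices shows that each diagonal is parallel to a coordinate axis exactly when $\sigma_1\sigma_3=\sigma_2\sigma_4$. This is the case $\rho=1$. By the intercept theorem, it is also the case in which the integral points divide the successive edges in ratios $t,1/t,t,1/t$, which is the failure of the ratio condition. After a reflection, assume $\sigma_1\sigma_3\le\sigma_2\sigma_4$.

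Since $B$ contains the unit square, a point $(\xi,\alpha)\in D$ has $0<\alpha<1$. Moreover, modulo 1, one coordinate of $\xi$ lies in $(0,\alpha)$ and the other in $(\alpha,1)$. The index of the former is the type of the point, and i) follows. The map $v\mapsto g-v$ exchanges the types.

It remains to find $D$ inside the simplex $\Sigma=\{0<\xi_1<\alpha<\xi_2<1\}$. This simplex has barycentric coordinates

$$X=\xi_1,\quad X'=\alpha-\xi_1,\quad Y=\xi_2-\alpha,\quad Y'=1-\xi_2 .$$

The set $B$ is convex and lies in the union of the strips $0\le x_1\le1$ and $0\le x_2\le1$. So a point of $\Sigma$ lies in $D^+\cup D^-$ only if it lies in one of the four cones

$$(0,1,0)+C,\qquad(1,1,1)-C,\qquad C,\qquad(0,1,1)-C,$$

whose apexes are the vertices of $\Sigma$. Put

$$q_1=Y'-\sigma_1X,\quad q_2=\sigma_2X'-Y',\quad q_3=Y-\sigma_3X',\quad q_4=\sigma_4X-Y.$$

The $i$th cone meets $\Sigma$ in $\{q_i\le0\le q_{i+1}\}$, with indices modulo 4. A point avoids all four cones if and only if the $q_i$ are all positive or all negative. The first case forces $\sigma_1\sigma_3<\sigma_2\sigma_4$, and the second forces the reverse inequality. So $D=\emptyset$ if $\rho=1$.

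If $\rho>1$, the $q_i$ are independent linear forms in $X,X',Y,Y'$, and their positivity implies that of $X,X',Y,Y'$. Hence $D\cap\Sigma$ is the open tetrahedron $\Delta=\{q_1,\dots,q_4>0\}$. Let $\lambda_i$ be its barycentric coordinate proportional to $q_i$.

At the vertex $0$ of $\Sigma$ we have $q=(1,-1,0,0)$. The line $q_3=q_4=0$ carries the extreme ray of $C$ over the top vertex of $B$. Let $d<d'$ be the two distances defined at that vertex. The line meets $q_2=0$ at level $1/d'$ and $q_1=0$ at level $1/d$. Therefore $\lambda_2(0)=-1/(d'/d-1)$.

In the same way, each vertex of $\Sigma$ lies on the line of an edge of $\Delta$, and its distances to the ends of that edge have one of the four quotients $d'/d$. The negative coordinate is $\lambda_4$ at $(0,1,0)$, $\lambda_1$ at $(1,1,1)$, and $\lambda_3$ at $(0,1,1)$. In each case the other coordinate of the same parity vanishes.

Define $\kappa=\lambda_2+\lambda_4$ on $\Delta$, and extend it by periodicity and by $\kappa(g-v)=\lambda_1(v)+\lambda_3(v)$. If $v,v'\in\Delta$ and $v+v'\in D$, then $v+v'-z\in\Delta$ for $z=0$ or $z=(0,1,0)$. The $\lambda_i$ are affine and $(\lambda_2+\lambda_4)(z)\le-1/(\rho-1)$, so ii) holds for this type. If instead $(g-v)+(g-v')\in D$, then $v+v'-z\in\Delta$ for $z=(0,1,1)$ or $z=(1,1,1)$, and the same argument applies to $\lambda_1+\lambda_3$.

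For iii), take a vertex $z$ of $\Sigma$ whose quotient is $\rho$. The corresponding open edge of $\Delta$ contains two points of the form $v'$ and $z+n(v'-z)$. Move $v'$ slightly, to a rational point of $\Delta$. The two coordinates that vanish on the edge also vanish at $z$, so $z+n(v'-z)$ moves into $\Delta$ as well. Take $v=v'-z$ if $z$ has level 0, and $v=z-v'$ if $z$ has level 1. □

## 3 Facets of $M_f(r;p)$

In this section we prove Theorem 1.4. The proofs that $P=P_N$ also apply to real columns $p^j$.

### 3.1 Reducing the number of integer variables

Call a sequence $v_1,\dots,v_n\in\mathbb R^3$ with $n\ge2$ *critical* if its sum is in $g+\Lambda$ and every nonempty proper subsum is in $D$.

**Lemma 3.1.** *Suppose that $\pi$ violates (4) for $y$, but for no other $y'\le y$, and that $n=|y|\ge2$. List the points $(p^j,\pi_j)$ with multiplicities $y_j$ as $v_1,\dots,v_n$. Then $v_1+c,\dots,v_n+c$ is critical for some vector $c$.*

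*Proof.* The violation means that $\sum v_i$ lies in $\operatorname{int}D^-=g+\Lambda-\operatorname{int}C$. Choose $c\in\operatorname{int}C$ with $\sum v_i+nc\in g+\Lambda$. No proper subsum of the $v_i$ lies in $\operatorname{int}D^-$. So no nonempty proper subsum of the $v_i+c$ lies in $D^-$. None lies in $D^+$ either, since the complementary subsum would then lie in $D^-$. □

Consequently, $P=P_N$ whenever no critical sequence is longer than $N$.

### 3.2 Triangle inequalities

**Theorem 3.2.** *Let $B$ be a triangle. If $\rho\le2$, then $P=P_2$. If $\rho>2$, there is a rational $v\in D$ with $3v\in g+\Lambda$, and $P\ne P_2$ for a suitable single column.*

*Proof.* Grouping terms turns any critical sequence of length at least 3 into one of length 3. By Lemma 2.2, this gives a point $\sum k_iz^i\in3Q$ with integers $k_i$ of sum 4. Its first coordinate satisfies $k_2\mu_1+k_3\nu_1>3\mu_1$, that is,

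$$k_3\left(\frac{\nu_1}{\mu_1}-1\right)>k_1-1 .$$

The cyclic shifts of this inequality also hold. Suppose $\rho\le2$, and say that $k_1\ge2$ is the largest $k_i$. Then $k_3>k_1-1$, so $k_3=k_1$. Likewise $k_2=k_3$, which is impossible as the sum is 4.

If $\rho>2$, say $\nu_1>2\mu_1$, then

$$2z^1+z^2+z^3=(\mu_1+\nu_1,\ \mu_2+2\nu_2,\ 2\mu_3+\nu_3)\in3Q .$$

So $v=\frac13(z^2+z^3-z^1)$ lies in $D$, and $3v\in g+\Lambda$. Hence $2v\in D$ too. Write $v=(p^1,\frac13)$. A coefficient $\pi_1$ slightly below $\frac13$ satisfies (4) for $y=1,2$, but not for $y=3$. □

### 3.3 Quadrilateral inequalities

**Theorem 3.3.** *Let $B$ be a quadrilateral. Then $P=P_{\lceil\rho\rceil}$. If $1\le N<\rho$, then $P\ne P_N$ for two suitable rational columns. Moreover, no positive integer multiple of a point of $D$ lies in $D^-$.*

*Proof.* If $\rho=1$, there is no critical sequence. Let $\rho>1$, and let $v_1,\dots,v_n$ be critical. Both types occur in it, because $v_n$ and $v_1+\dots+v_{n-1}$ have opposite types. Let $v$ and $v'$ be the sums of the terms of each type. Lemma 2.3 ii) gives

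$$1=\kappa(v)+\kappa(v')>\frac{n-2}{\rho-1}.$$

So $n<\rho+1$, which proves the first assertion.

Suppose that a positive integer multiple of $w\in D$ lies in $D^-$. Lower the level of $w$ slightly and apply Lemma 3.1 to a single column. This gives a critical sequence whose terms are all equal, although both types must occur. The last assertion follows.

Now let $N<\rho$. Take a rational $v$ with $v,\dots,Nv\in D$, and put $w=g-Nv$. We claim that $iv+jw\notin D^-$ whenever $i,j\ge0$ and $1\le i+j\le N$. For $j=0$ and $j=1$, the point is $iv$ or $g-(N-i)v$, and it lies in $D$.

For $j\ge2$, the contrary would mean $(N-i)v-(j-1)w\in\Lambda+C$. We know that $(j-1)w\notin D^-$. By (7), a segment in $D$ would then join $(j-1)w$ to a translate of $(N-i)v$. These points have different types, so the claim holds.

Use $v$ and $w$ as the two points $(p^j,\pi_j)$, and decrease both coefficients slightly. The resulting vector lies in $P_N$ and violates (4) for $y=(N,1)$. □

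### 3.4 The facets

Theorems 3.2 and 3.3 give parts i) and ii) of Theorem 1.4, and the description (5).

The polyhedron $M_f(r;p)$ has recession cone $\mathbb R^{k+m}_+$. So (3) defines a facet if and only if its coefficient vector is extreme among those of the valid inequalities with right-hand side 1. By Theorem 1.1, two such vectors that average to it both have continuous part $\psi$. Hence (3) defines a facet if and only if $\pi$ is a vertex of $P$.

A vector annihilated by the tight inequalities of (5) changes sign along each edge of the graph, and it vanishes at each node whose bound is tight. It is forced to vanish on a component exactly when the component contains a loop, an odd cycle or such a node. This proves Theorem 1.4. □

**Remark 3.4.** To minimize a nonnegative linear function over (5), write $\pi=\frac12(\pi'+\pi'')$. Impose the bounds on both copies, together with $\pi'_i+\pi''_j\ge u^*(p^i+p^j)$ for all $i,j$. This equivalent linear program is the dual of a transportation problem.

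## 4 Facets of $M_f$

### 4.1 Ratio at most 2

*Proof of Theorem 1.2.* The values of any $\pi\in\mathcal L$ at finitely many columns satisfy (5). If $\rho\le2$, they therefore satisfy (4) for all $y$, and $\pi$ is a lifting. It is minimal because $\pi=\pi^*$. The reverse inclusion is in Lemma 2.1.

If $\rho>2$, take a vector in $P_2\setminus P$. Add the column $p^0=0$ with $\pi_0=0$, and put $F(x)=\min_j\{\pi_j+u(x-p^j)\}$. By (5), $F^*\le F$. As $F(0)\le0$ and $F(b)\le1$, both are equalities. So $\frac12(F+F^*)$ lies in $\mathcal L$. Its value at $p^j$ is at most $\pi_j$, so it is not a lifting. □

For $\pi\in\mathcal L$, both functions $\pi\pm\varphi$ lie in $\mathcal L$ if and only if

$$\varphi(0)=0,\qquad\varphi(b-x)=-\varphi(x),\qquad|\varphi(x')-\varphi(x)|\le\omega(x,x')\quad\text{for all }x,x'. \tag{8}$$

The next theorem adapts Farmer's description [14] of the extreme points of a Lipschitz ball.

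**Theorem 4.1.** *Let $1<\rho\le2$. The pair $(\psi,\pi)$ defines a facet of $M_f$ if and only if $\pi\in\mathcal L$ and every $x$ is joined to $b-x$ by chains of arbitrarily small slack.*

*Proof.* By Lemma 2.1 and Theorem 1.2, we must decide when (8) forces $\varphi=0$. Let $\delta(x,x')$ be the infimum of the slacks of the chains from $x$ to $x'$. This pseudometric is invariant under $x\mapsto b-x$, and $\delta(0,b)=0$. The last condition in (8) is equivalent to $|\varphi(x')-\varphi(x)|\le\delta(x,x')$.

If $\delta(x,b-x)=0$, then (8) gives $\varphi(x)=0$. If $\delta(x,b-x)>0$, then $\varphi(z)=\frac12(\delta(z,x)-\delta(z,b-x))$ is a nonzero solution of (8). □

Now let $\pi\in\mathcal L$ be piecewise linear. Triangulate the torus $\mathbb R^2/\mathbb Z^2$ so that $\pi$ is affine on each triangle, $0$ is a vertex, and the *reflection* $x\mapsto b-x$ preserves the triangulation. The gradients of $\pi$ lie in the polygon

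$$K=\{a:\ a\cdot r\le\psi(r)\text{ for all }r\},$$

whose edges are orthogonal to the corner rays.

Call a triangle *rigid* if its gradient is a vertex of $K$. Call it *ruled* if its gradient is in the relative interior of an edge of $K$. The *chords* of a ruled triangle are its intersections with the lines parallel to the corresponding corner ray. By (8), $\varphi$ is constant on every rigid triangle and on every chord.

A *circuit* is a simple closed polygon on the torus that avoids the vertices and consists of chords. Each of its chords, from $x$ to $x'$ say, cuts off a vertex $z$ of its triangle. The *ratio* of the circuit is the product of the numbers $\|x'-z\|/\|x-z\|$. Following nearby chords once around the circuit defines an increasing affine map on the starting edge, and the ratio is the slope of this return map.

**Theorem 4.2.** *Let $1<\rho\le2$, and let $\pi\in\mathcal L$ be piecewise linear. Then $(\psi,\pi)$ defines a facet of $M_f$ if and only if every triangle is rigid or ruled, and every circuit of ratio 1 is its own reflection.*

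*Proof.* Suppose that all triangles are rigid or ruled, and that (8) has a solution $\varphi\ne0$. Then $\varphi$ is Lipschitz and its range is a nondegenerate interval. Almost every value $c$ in the range is taken at no vertex, and only finitely often on each edge.

The level set of such a value misses the rigid triangles. It is therefore a finite union of chords, each of which continues across the edges at its two ends. So it contains a circuit. This circuit is not its own reflection, since $c\ne0$.

There are uncountably many such values, and countably many sequences of edges. Hence two distinct such circuits cross the same sequence of edges. Their common return map has two fixed points, so their ratio is 1.

Conversely, suppose that a circuit of ratio 1 is not its own reflection. It is then disjoint from its reflection. Its return map is the identity, so it lies in a thin band of circuits that is also disjoint from its reflection. Let $\varphi_0$ be a hat function across the band, constant on each circuit and zero outside. If instead some gradient is interior to $K$, let $\varphi_0$ be a small piecewise linear bump inside that triangle, with support disjoint from its reflection.

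In both cases, put $\varphi(x)=\varphi_0(x)-\varphi_0(b-x)$. The gradient of $\varphi$ vanishes on rigid triangles, and on ruled ones it is parallel to the relevant edge of $K$. For small $t>0$, all gradients of $\pi\pm t\varphi$ therefore lie in $K$, and $\pi\pm t\varphi\in\mathcal L$. □

For rational data, a violation of this condition is certified by one triangle or by one finite sequence of edges.

### 4.2 Ratio greater than 2

From now on, $B$ is rational and $\rho>2$. We build a lifting with many bands of circuits, each of which carries an unknown function of one variable. Tight inequalities (6) then impose linear equations on these functions.

#### 4.2.1 Cells

Choose a rational basis $e_1,e_2,e_3$ of $\mathbb R^3$ on extreme rays of $C$. If $B$ is a quadrilateral, choose it so that the fourth ray is generated by $e_1-e_2+e_3$. In this basis, the form

$$\theta(w)=2w_1+w_2+2w_3$$

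is positive on $C\setminus\{0\}$. For rational $a$ with $4<a<6$, put

$$d=(a,\,2-2a,\,-1),\qquad d'=(-1,8,-1),\qquad d''=(-1,\,2-2a,\,6).$$

Then $\theta(d)=0$, while $\theta(d')$ and $\theta(d'')$ are positive. Let $T=[0,d]\cup[0,d']\cup[0,d'']$. Consider the hexagon with successive vertices

$$d,\quad(a,8,-1),\quad d',\quad(-1,8,6),\quad d'',\quad(a,\,2-2a,\,6).$$

Each of its sides is parallel to some $e_i$. Let $H$ be the union of the six triangles spanned by $0$ and a side.

**Lemma 4.3.** *The boundary of $T+C$ consists of $H$ and of pieces parallel to facets of $C$. The plane of each triangle of $H$ supports $C$ exactly along the extreme ray parallel to its side.*

*Proof.* The six planes have normals

$$(1,0,a),\quad(0,1,8),\quad(8,1,0),\quad(6,0,1),\quad(0,6,2a-2),\quad(2a-2,a,0).$$

Each normal vanishes on the direction of its side. It is positive on the other two $e_i$ and on $e_1-e_2+e_3$. This proves the second assertion.

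The hexagon is the outline of the box $[-1,a]\times[2-2a,8]\times[-1,6]$ seen in the direction $(1,1,1)$, and $0$ is interior to the box. So the cone over the hexagon is a graph in that direction. As the six normals are nonnegative on $C$, the region above this graph is closed under adding $C$. It therefore contains $T+C$. Since $H\subseteq T+C$, the set $H$ lies on the boundary of $T+C$.

Each of the sets $[0,d]+C$, $[0,d']+C$, $[0,d'']+C$ has exactly two facets that are not parallel to facets of $C$. They lie in the two supporting planes of $C$ that contain the segment. This gives six half-strips, such as $[0,d]+\mathbb R_+e_2$, each containing one triangle of $H$.

A ray in the relative interior of a half-strip leaves the triangle at a relative interior point of a neighboring half-strip. The normal of the latter is positive on the direction of the ray. So the rest of the ray is interior to $T+C$. □

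Call the positive rational multiples of the vectors $d$ *admissible*. They are the rational points of an open convex cone in the plane $\theta=0$. By scaling, each admissible vector has its own sets $T$ and $H$.

#### 4.2.2 Networks

A *network* has finitely many members, called cells and pins. A *cell* $i$ has an admissible vector $d_i$ and an unknown Lipschitz function $h_i$ on $[0,1]$ with $h_i(1)=0$. A *pin* has $d_i=0$, $h_i=0$ and $T_i=H_i=\{0\}$. A *relation* consists of three members $i,j,k$ and a vector $c$. It requires

$$h_i(t_i)+h_j(t_j)+h_k(t_k)=0\qquad\text{whenever}\qquad t_id_i+t_jd_j+t_kd_k=c,\quad t_i,t_j,t_k\in[0,1]. \tag{9}$$

We allow three kinds of relations.

* A *link* has a pin $k$, $d_j=\mu d_i$ and $c=(s+\mu)d_i$, where $[s,s+\mu]\subseteq[0,1]$ is a rational interval. It says that $h_j(1-t)=-h_i(s+\mu t)$.
* A *sum gate* has nonparallel $d_i,d_j$ and $c=d_k=d_i+d_j$. It says that $h_k(1-t)=-h_i(t)-h_j(t)$.
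* A *zero gate* has three cells with $d_i=d_j=d_k$ and $c=2d_i$. It says that $h_i=h_j=h_k=0$. Indeed, (9) makes each function $t\mapsto h(1-t)$ additive, hence linear, and zero at $t=1$.

The gates must be disjoint, and each pin must belong to exactly one link. When the gates are contracted, the links must form a graph without loops or parallel edges. Finally, the members have colors 1, 2, 3, and each relation must use all three colors.

The next lemma uses the connection between two-scale equations and matrix products known from Daubechies and Lagarias [12].

**Lemma 4.4.** *Given rational square matrices $A_1,\dots,A_{n-1}$ and a rational vector $\zeta$, one can compute a network that has a nonzero solution if and only if the set of all vectors $A_{j_1}\cdots A_{j_k}\zeta$ is bounded.*

*Proof.* A path of four links through new cells imposes $h_j(t)=h_i(s+\mu t)$. A path of three links imposes the same equation as a single link. The only side effect is that these functions must vanish at both ends. Such paths can always be colored, and they respect the condition on the links. We make all connections in this way.

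We can now impose $h_k=h_i+h_j$ when $d_k=d_i+d_j$ and $d_i,d_j$ are not parallel. Adding a zero function copies $h_i$ to a cell with any vector $d$ for which $d-d_i$ is admissible and not parallel to $d_i$. Any two cells have a common such $d$. So we can equate any two cells, and therefore add any two cells. By repeated addition, we can impose any homogeneous linear equation with rational coefficients.

Take one cell for a function $h$, and one for each component of a vector function $G$. Impose

$$G\Big(\frac tn\Big)=h(t)\,\zeta,\qquad n\,G\Big(\frac{j+t}n\Big)=A_jG(t)\qquad(1\le j<n,\ 0\le t\le1). \tag{10}$$

All other cells carry functions that are determined linearly by $G$ and $h$. If $G$ and $h$ satisfy (10) and vanish at 0 and 1, then all these functions vanish at 0 and 1, and we obtain a solution of the network.

Consider the interval of numbers whose expansion in base $n$ starts with nonzero digits $j_1,\dots,j_k$, followed by 0. By (10), on this interval $G$ equals $n^{-k}A_{j_1}\cdots A_{j_k}\zeta$ times a rescaled copy of $h$. Its Lipschitz constant there is

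$$n\,\|A_{j_1}\cdots A_{j_k}\zeta\|\,\operatorname{Lip}(h).$$

These intervals have disjoint interiors and a dense union. So a nonzero solution has $h\ne0$, hence $\operatorname{Lip}(h)>0$, and the vectors are bounded.

Conversely, suppose that they are bounded. Let $h$ be a hat function. Define $G$ as above on these intervals, and as 0 elsewhere. Then $G$ is Lipschitz, vanishes at 0 and 1, and satisfies (10). □

**Lemma 4.5.** *Given a network and a number $L$, one can compute rational points $o_i$ in the plane $\theta=0$, one for each member, such that:*

*i) $o_i+o_j+o_k=-c$ for every relation;*

*ii) $\|o_i+o_j+o_k\|>L$ for every other triple of members, repetitions allowed;*

*iii) $\|o_i-o_j\|>L$ for $i\ne j$.*

*Proof.* The equations in i) can be solved by treating the gates first and the pins afterwards. We then add a large multiple of a generic solution of the homogeneous system. It remains to check that none of the forms in ii) and iii) vanishes on all homogeneous solutions.

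Replace each pin by minus the sum of the two cells of its link. A form vanishes identically only if its coefficients are constant on each gate and zero outside the gates. Consider a triple with this property.

* If it has no pin, it is a gate.
* If it has one pin, the form has at most two coefficients of each sign. So the form is zero, and the triple is a link.
* If it has two pins, the positive term must cancel. The remaining three terms form a gate that contains both cells of a link, which is excluded.
* If it has three pins, their links join the same two gates. They therefore coincide, and the coefficients are not constant on these gates.

The forms in iii) are handled in the same way. A difference of two cells or of two pins has at most two coefficients of each sign, and it is not zero. The difference of a cell and a pin would be a gate containing both cells of a link. □

#### 4.2.3 From networks to liftings

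**Theorem 4.6.** *Given a network, one can compute a rational piecewise linear minimal lifting $\pi$ such that $(\psi,\pi)$ defines a facet of $M_f$ if and only if the network has only the zero solution.*

*Proof.* For a triangle, we regard all points of $D$ as having the same type. Distinct components of $D$ have disjoint projections to the $x$-plane. So every $x$ with $u^*(x)<u(x)$ also has a type.

**Step 1: three sites.** We choose a rational $v$ with $v,2v\in D$, and denote its level by $\alpha$. For a triangle, take $v$ from Theorem 3.2, so that $\alpha=\frac13$. For a quadrilateral, the points $v$ with $v,2v\in D$ form a nonempty open set, by Lemma 2.3. Choose one with $\alpha<\frac13$ if possible, and one with $\alpha>\frac13$ otherwise.

Put $v_1=v_2=v$ and $v_3=g-2v$, and write $v_i=(p_i,\alpha_i)$. These *sites* lie in $D$ and have positive levels. No sum $v_i+v_j$ lies in $D^-$. For $2v_3$ in the quadrilateral case, this follows from Theorem 3.3. All the other sums lie in $D$.

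**Step 2: a background function.** We construct a rational piecewise linear $\pi_0\in\mathcal L$, with only rigid pieces, such that

$$\pi_0(x)\ge\min\{u(x),\ \alpha_i+\alpha/4\}\qquad\text{if }x\text{ has the type of }v_i. \tag{11}$$

Where $u^*=u$, let $\pi_0=u$. Elsewhere, let $\pi_0$ be the median of $u^*$, $u$ and a function $\beta$ defined as follows.

For a quadrilateral, let $\beta_0(x)=\frac32\alpha+u(Nx)/N$, where the integer $N$ satisfies $u/N\le\alpha/4$. Use $\beta=\beta_0$ on points of the type of $v_1$, and $\beta=\beta_0^*$ on points of the other type.

For a triangle, use the coordinates $w$ of Lemma 2.2. Let $o$ be the center of a component of $D$, so that $2o\in g+\Lambda$. The set

$$\Big\{w:\ \sum_{i=1}^3\big(\lfloor N(w_i-o_i)\rfloor+\tfrac12\big)>0\Big\}$$

is closed under adding $C$. Its boundary consists of squares parallel to the facets of $C$, and it is symmetric about $o$. For large $N$, this boundary is the graph of a function $\beta$ with $|\beta-\frac12|\le\frac1{12}$. Use $\beta$ on the projection of this component, and extend periodically.

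In both cases, $\pi_0$ is continuous, $\pi_0(0)=0$, $\pi_0=\pi_0^*$, and all gradients are vertices of $K$. So $\pi_0\in\mathcal L$, and (11) holds.

**Step 3: the lifting.** Apply Lemma 4.5 with $L$ so large that:

* the sets $o_k+H_k$ have disjoint projections;
* $o_k+H_k$ misses $o_j+T_j+C$ for $j\ne k$;
* three points of the segments $o_k+[0,d_k]$ can sum to zero only if their members form a relation.

This is possible because the plane $\theta=0$ meets $C$ only at $0$. Then shrink the whole configuration into the ball of radius $\varepsilon$ about $0$. The small constant $\varepsilon$, and the constants in $O(\varepsilon)$, depend only on $B$ and $f$.

Let $S$ be the union of the sets $v_i+o_k+T_k$, where $i$ is the color of the member $k$. Define

$$W(x)=\min_{(p,\gamma)\in S}\{\gamma+u(x-p)\},\qquad\pi=\operatorname{median}(W^*,\pi_0,W).$$

By Step 1, $S\subseteq D$ and $S+S$ misses $D^-$. Hence $W^*(0)<0<W(0)$, and $W^*<W$ everywhere. It follows that $\pi\in\mathcal L$. Also, $\pi$ is rational, piecewise linear and computable.

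Let $x$ have the type of $v_i$, and suppose $\pi(x)<u(x)$. Either $\pi(x)\ge\pi_0(x)$ or $\pi(x)=W(x)$. In the second case, (7) shows that the minimizing point of $S$ has the type of $v_i$. With (11), we obtain

$$\pi(x)\ge\alpha_i+\min\{\alpha/4,\ u(x-p_i)\}-O(\varepsilon). \tag{12}$$

Since $\pi_0(p_i)>\alpha_i$, there is a small square $U_i$ around $p_i$, independent of $\varepsilon$, on which $\pi=W<\pi_0$. Over $U_i$, the graph of $\pi$ is the lower boundary of the union of the sets $v_i+o_k+T_k+C$. Here $k$ ranges over the members whose site is congruent to $v_i$ modulo $\Lambda$. The reflections of these squares are disjoint from all the $U_j$ on the torus, because $\pi=W^*<W$ on them.

For a cell $k$ of color $i$, let $E_k$ be the projection of $v_i+o_k+H_k$. The polygons $E_k$ and their reflections are disjoint closed disks on the torus. By Lemma 4.3, all pieces of $\pi$ outside these disks are rigid. On $E_k$, the function $\pi$ has six ruled triangles. Their chords form the homothetic copies of the boundary of $E_k$, with factors $t\in[0,1]$. The copy with factor $t$ contains the projection of $v_i+o_k+td_k$.

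**Step 4: a solution gives a perturbation.** Let $(h_k)$ be a solution of the network. Define $\varphi=h_k(t)$ on the copy with factor $t$ in $E_k$. Extend $\varphi$ by $\varphi(b-x)=-\varphi(x)$, and by zero outside the disks. Then $\varphi$ is Lipschitz and constant on chords. As in Theorem 4.2, $\pi'=\pi+\tau\varphi$ lies in $\mathcal L$ for small $|\tau|$. We show that $\pi'$ satisfies (6).

First consider the polytope of triples with $x_i\in U_i$ and $\sum x_i=b$. The three vectors $(x_i,\pi(x_i))-v_i$ lie in sets $o_k+T_k+C$. On such a set $\theta\ge0$, with equality only on $o_k+[0,d_k]$. The sum of the three vectors is $(0,\sum\pi(x_i)-1)$. Hence

$$F:=\sum\pi(x_i)-1\ge0 .$$

If $F=0$, the three members form a relation, and (9) gives $\sum\varphi(x_i)=0$. As $F$ is piecewise linear on a polytope, it is at least a positive constant times the distance to its zero set. As $\varphi$ is Lipschitz, $|\sum\varphi(x_i)|$ is therefore at most a constant times $F$. So $\pi'$ satisfies (6) on this polytope for small $|\tau|$.

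Now suppose that $\sum x_i\in b+\mathbb Z^2$ and $\sum\pi'(x_i)=1-3\eta$ with $\eta>0$. By (2),

$$u(x_1)\ge1-\pi'(x_2)-\pi'(x_3)=\pi'(x_1)+3\eta,$$

and similarly for $x_2$ and $x_3$. So the points $(x_i,\pi'(x_i)+\eta)$ lie in $D$, and they form a critical sequence. We also have $\pi(x_i)<u(x_i)$, since the graph of $\pi$ over the support of $\varphi$ lies in $D$. Thus (12) applies to each $x_i$.

We claim that, after reordering, each $x_i$ has the type of $v_i$. Otherwise $B$ is a quadrilateral, two of the points have the type of $v_3$, and one has the type of $v_1$.

* If $\alpha<\frac13$, then (12) gives $\sum\pi(x_i)\ge2-3\alpha-O(\varepsilon)$. Since $2-3\alpha>1$, this is a contradiction for small $\varepsilon$ and $|\tau|$.
* If $\alpha>\frac13$, then by (12) the single point has level above $\frac13$. Translate the other two points into the same tetrahedron, and let $w$ be their midpoint. Then $w,2w\in D$, and $w$ has level below $\frac13$. This contradicts the choice in Step 1.

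The claim follows. Since $\sum\alpha_i=1$, inequality (12) now gives $u(x_i-p_i)=O(\varepsilon)$ for small $|\tau|$. After integral translations, $x_i\in U_i$ and $\sum x_i=b$. This case was excluded above.

So $\pi+\tau\varphi$ is a minimal lifting for all small $|\tau|$. In particular, $\pi$ is a minimal lifting, and it is not extreme if the network has a nonzero solution.

**Step 5: a perturbation gives a solution.** Suppose that $\pi\pm\varphi$ are minimal liftings. The complement of the disks in the torus is connected and contains 0, and $\varphi$ is locally constant on it. So $\varphi$ vanishes there, and in particular at the projections of the pins.

On $E_k$, the function $\varphi$ is constant on each homothetic copy of the boundary. It is thus given by a Lipschitz function $h_k(t)$ with $h_k(1)=0$.

Take a relation, and parameters as in (9). The three corresponding points of $S$ lie on the graph of $\pi$ and sum to $g$. So (6) is tight there for $\pi$, and hence for $\pi\pm\varphi$. This is (9). Therefore $(h_k)$ is a solution of the network, and it is nonzero if $\varphi\ne0$. Lemma 2.1 completes the proof. □

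#### 4.2.4 Undecidability

A rational number $c\in[0,1]$ is an *isolated cut-point* of a rational probabilistic finite automaton if the acceptance probabilities $\Pr(w)$ of all words $w$ are bounded away from $c$. Chadha, Sistla and Viswanathan [9] proved that deciding this property is $\Sigma^0_2$-complete. The idea of passing from such automata to bounded matrix products by means of a restart letter is due to Blondel and Tsitsiklis [8].

*Proof of Theorem 1.3.* Part i) consists of Theorems 4.1 and 4.2. We prove ii).

Given an automaton and $c$, run two independent copies of the automaton. This gives column-stochastic matrices $S_a$ for the letters $a$, a probability vector $\iota$, and a rational vector $\chi$ such that

$$\gamma(w):=\chi\cdot S_w\iota=1-(\Pr(w)-c)^2\in[0,1].$$

Let a letter $a$ act on pairs $(z,s)$ by $(z,s)\mapsto(S_az,s)$. Let a new letter $\#$ act by

$$(z,s)\mapsto\big((\chi\cdot z)\,\iota,\ s+\chi\cdot z\big).$$

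Start from $\zeta=(\iota,0)$. After reading $w_1\#\cdots w_k\#w$, we have $\|z\|_1\le1$ and

$$s=\sum_{i=1}^k\gamma(w_1)\cdots\gamma(w_i).$$

So the orbit of $\zeta$ is bounded if and only if $\sup\gamma<1$, that is, if and only if $c$ is isolated. Lemma 4.4 and Theorem 4.6 now produce a minimal lifting that defines a facet exactly when $c$ is not isolated. The problem is therefore $\Pi^0_2$-hard.

For the upper bound, write conditions (2) and (6) for both functions $\pi\pm\varphi$, at rational points only. This is a computable, countable linear system in the values of $\varphi$, and it bounds each of these values. Any solution extends to $\mathbb R^2$ by continuity. Thus $\pi$ is not extreme if and only if, for some rational $x$ and some rational $\eta>0$, the system remains feasible with the constraint $\varphi(x)\ge\eta$. By compactness, feasibility means that every finite subsystem is feasible. So failing to define a facet is a $\Sigma^0_2$ property. □

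## References

[1] K. Andersen, Q. Louveaux, R. Weismantel and L. Wolsey, Inequalities from Two Rows of a Simplex Tableau, *Proceedings of IPCO XII*, LNCS 4513 (2007) 1–15.

[2] G. Averkov and A. Basu, Lifting Properties of Maximal Lattice-Free Polyhedra, *Mathematical Programming* 154 (2015) 81–111.

[3] A. Basu, M. Campêlo, M. Conforti, G. Cornuéjols and G. Zambelli, Unique Lifting of Integer Variables in Minimal Inequalities, *Mathematical Programming* 141 (2013) 561–576.

[4] A. Basu, M. Conforti and M. Di Summa, A Geometric Approach to Cut-Generating Functions, *Mathematical Programming* 151 (2015) 153–189.

[5] A. Basu, M. Conforti, M. Di Summa and J. Paat, The Structure of the Infinite Models in Integer Programming, *Mathematics of Operations Research* 44 (2019) 1412–1430.

[6] A. Basu, S.S. Dey and J. Paat, Nonunique Lifting of Integer Variables in Minimal Inequalities, *SIAM Journal on Discrete Mathematics* 33 (2019) 755–783.

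[7] A. Basu, R. Hildebrand and M. Köppe, Equivariant Perturbation in Gomory and Johnson's Infinite Group Problem III: Foundations for the $k$-Dimensional Case with Applications to $k=2$, *Mathematical Programming* 163 (2017) 301–358.

[8] V.D. Blondel and J.N. Tsitsiklis, The Boundedness of All Products of a Pair of Matrices Is Undecidable, *Systems and Control Letters* 41 (2000) 135–140.

[9] R. Chadha, A.P. Sistla and M. Viswanathan, Probabilistic Automata with Isolated Cut-Points, *Mathematical Foundations of Computer Science 2013*, LNCS 8087, 254–265.

[10] M. Conforti, G. Cornuéjols and G. Zambelli, A Geometric Perspective on Lifting, *Operations Research* 59 (2011) 569–577.

[11] G. Cornuéjols and F. Margot, On the Facets of Mixed Integer Programs with Two Integer Variables and Two Constraints, *Mathematical Programming* 120 (2009) 429–456.

[12] I. Daubechies and J.C. Lagarias, Two-Scale Difference Equations II: Local Regularity, Infinite Products of Matrices and Fractals, *SIAM Journal on Mathematical Analysis* 23 (1992) 1031–1079.

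[13] S.S. Dey and L.A. Wolsey, Two Row Mixed-Integer Cuts via Lifting, *Mathematical Programming* 124 (2010) 143–174.

[14] J.D. Farmer, Extreme Points of the Unit Ball of the Space of Lipschitz Functions, *Proceedings of the American Mathematical Society* 121 (1994) 807–813.

[15] R.E. Gomory and E.L. Johnson, Some Continuous Functions Related to Corner Polyhedra, Part I, *Mathematical Programming* 3 (1972) 23–85.

[16] E.L. Johnson, On the Group Problem for Mixed Integer Programming, *Mathematical Programming Study* 2 (1974) 137–179.
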